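\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\n}{\nabla}
\newcommand{\p}{\partial}
\newcommand{\ol}{\overline}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{A forward-backward algorithm with negative inertia attains the optimal deterministic complexity for the criticality gap of convex plus Hessian-Lipschitz problems}
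\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sum of a convex, possibly non-smooth function and a non-convex function with Lipschitz gradient and Lipschitz Hessian, and we assume that the sum is bounded from below. Criticality is measured by the standard gap $\chi_r$: the largest decrease of the partially linearized objective over a ball of radius $r$, divided by $r$. We introduce a restarted forward-backward algorithm with long steps, in which the gradient is evaluated at a point extrapolated backwards, towards an average of earlier iterates. For fixed $r$ it reaches $\chi_r\le\e$ in $O(\e^{-7/4})$ iterations, and in $O(\e^{-3/2})$ iterations when the smooth term is quadratic. The constants do not depend on the dimension. The classical bound is $O(\e^{-2})$ in both cases. We prove matching lower bounds for deterministic methods that use function values, gradients and proximal points, when the dimension and the initial objective gap are large enough. For the proximal-gradient residual, in contrast, such methods cannot improve on $\e^{-2}$ even for quadratic programs. The upper bound extends, for approximate DC criticality, to objectives with an additional finite concave term.
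\end{abstract}

\noindent{\bf Key words:} inertial proximal-gradient algorithm; negative inertial parameter; non-convex optimization; quadratic programming; DC programming; oracle complexity

\noindent{\bf AMS subject classifications:} 90C26; 90C20; 90C60; 65K10

\section{Introduction}

Let $f:\R^m\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $g:\R^m\to\R$ be twice differentiable and suppose that, for some $L>0$ and $M\ge0$,
\begin{equation}\label{smooth}
\|\n^2g(x)\|\le L,\qquad \|\n^2g(x)-\n^2g(y)\|\le M\|x-y\|\qquad\text{for all }x,y\in\R^m .
\end{equation}
The case $M=0$ is that of a quadratic, possibly indefinite, function $g$. We study the problem
\begin{equation}\label{prob}
\inf_{x\in\R^m}F(x),\qquad F=f+g,
\end{equation}
from a starting point in $\dom f$ at which $F$ exceeds its infimum by at most $\Delta<+\infty$.

For problems of this form L\'aszl\'o \cite{L} proposed the scheme c-PADISNO,
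\begin{equation}\label{pad}
x_{n+1}=\prox_{sf}\big(x_n+\alpha_n(x_n-x_{n-1})-s\n g(x_n+\beta_n(x_n-x_{n-1}))\big),
\end{equation}
whose two inertial parameters may differ and may be negative. Under the Kurdyka-{\L}ojasiewicz property he proved convergence when $\alpha_n\to\alpha$, $\beta_n\to\beta$ and $0<s<2(1-|\alpha|)/(L(2|\beta|+1))$. He also showed that arbitrarily long steps are possible when $g$ is concave. His experiments indicate that a negative $\beta_n$ can make the method faster, but the rates he proves are those of the method without inertia. We therefore ask whether negative inertia and long steps can improve the \emph{order} of the complexity of \eqref{prob}, and by how much.

For $r>0$ and $x\in\dom f$ we measure criticality by the \emph{criticality gap}
$$\chi_r(x)=\frac1r\,\sup_{\|y-x\|\le r}\big\{f(x)-f(y)+\<\n g(x),x-y\>\big\},$$
and we put $\chi_r(x)=+\infty$ for $x\notin\dom f$. For $r=1$ this is the usual measure in the complexity theory of constrained and composite problems \cite{CGTbook,CGT11,CGT12}. If $f=0$, it equals $\|\n g(x)\|$. If $r$ is at least the diameter of $\dom f$, then $r\chi_r$ is the Frank-Wolfe gap.

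Our algorithm replaces $x_{n-1}$ in \eqref{pad} by a running average $w_n$ of the iterates. Given an integer $T\ge2$ and a point $x_0=w_0\in\dom f$, it computes
$$
\mathrm{(PABIA)}\qquad\left\{\begin{array}{l}
z_n=x_n+\beta(x_n-w_n),\\[3pt]
x_{n+1}=\prox_{sf}\big(x_n-s\n g(z_n)\big),\\[3pt]
w_{n+1}=w_n+\frac1T(x_{n+1}-w_n).
\end{array}\right.
$$
The name abbreviates ``Proximal Algorithm with Backward Inertia and Averaging''. The inertial parameter and the step size are
$$\boxed{\ \beta=-1+\frac1{2T},\qquad s=\frac{T}{8L}.\ }$$
Thus the inertia is negative and acts only on the gradient, and $sL$ grows with $T$ although $g$ need not be concave.

The iterations are grouped into \emph{runs}, using a second parameter $R>0$. A run ends at the first index $\nu\ge1$ such that $\nu=T$ or $\|x_\nu-w_{\nu-1}\|>R$. If
\begin{equation}\label{test}
F(w_\nu)\le F(x_0)-LR^2/T^2,
\end{equation}
a new run starts from $w_\nu$. Otherwise the algorithm stops and returns
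$$\ol x=\frac1{2\nu}\sum_{n=0}^{\nu-1}(w_n+w_{n+1}).$$
Each iteration uses one gradient and one proximal point, and each run uses one new value of $F$.

We now compare PABIA with known schemes. For $\beta=-1+1/T$, the recursion is the accelerated method of Auslender and Teboulle \cite{AT} and Tseng \cite{Ts} with constant weights. We halve their correction $1/T$. For indefinite quadratic $g$ this turns the step into an implicit midpoint rule, which has an exact energy inequality. For $f=0$ the averages $w_n$ obey \eqref{pad} with $\alpha=1-1/T$, $\beta=\alpha/2$ and step size $1/(8L)$. For large $T$ these values lie outside the range of \cite{L}. For general $f$, PABIA is not an instance of \eqref{pad}.

We now state the two main results. Given $\e,r>0$, put
$$\rho=\min\big\{r,\sqrt{\e/M}\big\},\qquad\text{with }\rho=r\text{ if }M=0 .$$

\begin{theorem}\label{upper}
In the setting of problem \eqref{prob}, assume that $\rho\ge\e/L$, and choose
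$$T=\big\lfloor\sqrt{20L\rho/\e}\big\rfloor,\qquad R=\frac{\e T^2}{400L}.$$
Then PABIA stops after a total of at most
\begin{equation}\label{count}
5\sqrt{\frac{L\rho}{\e}}\Big(1+10^4\,\frac{\Delta}{\e\rho}\Big)
\end{equation}
iterations, and its output satisfies $\chi_r(\ol x)\le\e$.
\end{theorem}

The second result concerns the deterministic methods of Definition \ref{oracle}. They may ask for values of $f$ and $g$, gradients of $g$, and proximal points of $f$, at arbitrary points and with arbitrary step sizes.

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $L,\e,r>0$ and $M\ge0$, put $\rho_*=\max\{\rho,\e/L\}$, and assume that
$$\Delta\ge C\e\rho_*\qquad\text{and}\qquad m\ge N_*:=\frac{\Delta\sqrt L}{\e^{3/2}\sqrt{\rho_*}} .$$
For every deterministic method that makes at most $cN_*$ queries, there is a problem \eqref{prob} on $\R^m$, with constants $L,M,\Delta$ and starting point $0$, on which the output $x$ has $\chi_r(x)>\e$. If $\rho=r$, then $g$ can be taken quadratic and $f$ can be taken to be the indicator function of a polyhedron.
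\end{theorem}

When $\rho<\e/L$ we have $N_*=L\Delta/\e^2$, which the plain forward-backward method attains (Remark \ref{fb}). Hence, under the hypotheses of Theorem \ref{lower}, the deterministic complexity equals $N_*$ up to absolute constants. For fixed $r$, small $\e$ and large dimension, this gives the following table. Its last line is Corollary \ref{residual}.

\begin{center}
\begin{tabular}{llll}
\hline
smooth term & measure & classical bound & deterministic complexity\\
\hline
$M>0$ & $\chi_r$ & $L\Delta\,\e^{-2}$ & $\Delta L^{1/2}M^{1/4}\,\e^{-7/4}$\\
quadratic & $\chi_r$ & $L\Delta\,\e^{-2}$ & $\Delta L^{1/2}r^{-1/2}\,\e^{-3/2}$\\
any $M\ge0$ & proximal-gradient residual & $L\Delta\,\e^{-2}$ & $L\Delta\,\e^{-2}$\\
\hline
\end{tabular}
\end{center}

For $f=0$ the exponent $7/4$ is known. It was obtained from gradients alone, up to a logarithm, in \cite{CDHS17} (see also \cite{JNJ}), and without the logarithm in \cite{LL}. Parameter-free and restart-free versions appear in \cite{MT,HADHRW,US}. These results require a smooth objective.

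For a general convex $f$, the dimension-free first-order bounds known to us have order $\e^{-2}$ \cite{CGT11,GL,LJ}. Cubic regularization over a convex set needs $O(\e^{-3/2})$ Hessian evaluations \cite{CGT12}, but that count excludes the work spent on its constrained non-convex subproblems. For bound constraints, Newton-CG methods reach scaled optimality conditions with about $\e^{-7/4}$ Hessian-vector products \cite{OW,XW}. For quadratic programs, Ye's interior point method \cite{Ye} has a better dependence on $\e$, but it needs an explicit description of the constraints and its cost grows with the dimension. To our knowledge, Theorem \ref{upper} is the first dimension-free improvement on $\e^{-2}$ for an arbitrary convex term given by its proximal operator. We also believe that the sharp exponent $3/2$ for quadratic $g$ is new.

The proofs use several earlier ideas. Comparing $g$ with its Taylor polynomial during a run follows \cite{JNJ,LL}. Bounding a regret along midpoints of the steps is in the spirit of \cite{CMO,JMP}. The lower bound uses the chain technique of \cite{CDHS20,CDHS21}, with long linear links as in \cite{LTZJ}. For $f=0$, the lower bound of \cite{CDHS21} has order $\e^{-12/7}$, and the order $\e^{-7/4}$ has been announced in \cite{Z}. We claim no novelty for that case, and include it so that the proof of Theorem \ref{lower} is self-contained.

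The new ingredient of the upper bound is Lemma \ref{avg}. The obstacle created by $f$ is negative curvature of $g$ along chords of the trajectory. Without constraints one prolongs such a chord and obtains a decrease. With constraints the prolongation may leave $\dom f$. In PABIA, however, $w_n$ trails behind the iterates, so every chord of the path $(w_n)$ can be prolonged forwards inside $\dom f$. The proximal steps compete with these prolongations, and we show that this alone controls the negative curvature.

\subsection{A motivating example}

The step size rule of \cite{L} excludes any gain in order, whatever the signs of the inertial parameters. On $\R^2$, let $g(\xi_1,\xi_2)=-2\e\xi_1+\frac L2\xi_2^2$, and let $f$ be the indicator function of $\{\xi_1\le\ell\}$, where $\ell=\Delta/(2\e)\ge2r$. Run \eqref{pad} from $x_{-1}=x_0=0$ with constant $\alpha,\beta$ and $0<s<2(1-|\alpha|)/L$.

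The second coordinate remains zero, and the projection is nonexpansive. Hence
$$\|x_{n+1}-x_n\|\le|\alpha|\,\|x_n-x_{n-1}\|+2\e s,$$
so every step has length at most $4\e/L$. On the other hand, $\chi_r(\xi_1,0)=2\e$ for $\xi_1\le\ell/2$. Thus no iterate, and no average of iterates, has $\chi_r\le\e$ during the first $L\Delta/(16\e^2)$ steps. The longer steps of PABIA are what remove this obstruction.

\subsection{The organization of the paper}

Section 2 collects properties of $\chi_r$ and defines the oracle model. Section 3 states two abstract lemmas, which are proved in the Appendix. Section 4 verifies the hypotheses of the first lemma for PABIA and proves Theorem \ref{upper}. Section 5 uses the second lemma to prove Theorem \ref{lower}. Section 6 gives applications, and Section 7 lists the questions that remain open.

\section{Preliminaries}

All spaces are Euclidean. We write $\epi f=\{(y,t):t\ge f(y)\}$, and $\prox_{sf}(x)$ for the minimizer of $f+\frac1{2s}\|\cdot-x\|^2$. Thus $y=\prox_{sf}(x)$ if and only if $(x-y)/s\in\p f(y)$. For $\delta\ge0$,
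$$\p_\delta f(x)=\{\xi:\ f(y)\ge f(x)+\<\xi,y-x\>-\delta\ \text{ for all }y\}.$$
A point $x$ is \emph{critical} if $0\in\p f(x)+\n g(x)$. The \emph{proximal-gradient residual} is
$$G(x)=L\|x-x^+\|,\qquad x^+=\prox_{f/L}\big(x-\n g(x)/L\big).$$

\begin{lemma}\label{basic}
Let $x\in\dom f$ and $r>0$.
\begin{itemize}
\item[(i)] The gap $\chi_r(x)$ is nonincreasing in $r$. It satisfies $0\le\chi_r(x)\le\dist(0,\p f(x)+\n g(x))$, and it vanishes exactly when $x$ is critical.
\item[(ii)] If $\chi_r(x)\le\e$, then $\dist(0,\p_{\e r}f(x)+\n g(x))\le\e$.
\item[(iii)] For every $y\in\R^m$ one has $\chi_r(y^+)\le2G(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\lambda(y)=f(y)-f(x)+\<\n g(x),y-x\>$ is convex and vanishes at $x$. Its subdifferential at $x$ is $\p f(x)+\n g(x)$, and $-r\chi_r(x)$ is its minimum over the ball of centre $x$ and radius $r$. This gives (i).

Since $x\in\dom\lambda$ is interior to that ball, Fenchel duality gives
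$$r\chi_r(x)=\min_v\Big\{r\|v\|+\sup_y\big(\<v,y-x\>-\lambda(y)\big)\Big\}.$$
Both terms are nonnegative. So if $\chi_r(x)\le\e$, a minimizer $v$ satisfies $\|v\|\le\e$ and $v-\n g(x)\in\p_{\e r}f(x)$. This proves (ii).

The vector $L(y-y^+)+\n g(y^+)-\n g(y)$ belongs to $\p f(y^+)+\n g(y^+)$ and has norm at most $2G(y)$. Hence (iii) follows from (i).
\end{proof}

\begin{remark}\label{fb}
The standard inequality $F(x^+)\le F(x)-G(x)^2/(2L)$ and Lemma \ref{basic}(iii) show that the iteration $x\mapsto x^+$ reaches $G\le\e/2$, and then $\chi_r\le\e$, within $1+8L\Delta/\e^2$ steps.
\end{remark}

\begin{definition}\label{oracle}
A \emph{query} is a pair $(y,s)\in\R^m\times(0,+\infty)$. Its answer consists of $f(y)$, $g(y)$, $\n g(y)$ and $\prox_{sf}(y)$. A \emph{deterministic method} chooses each query, and finally an output point, as an arbitrary function of the previous answers, the starting point and the numbers $m,L,M,\Delta,r,\e$.
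\end{definition}

One iteration of PABIA costs two queries, and the test \eqref{test} costs one.

\section{Abstract results}

Let $\Phi$ be a polynomial of degree at most two on a Euclidean space, and let $S$ be a subset of that space. Let $T\ge2$ be an integer and $a,b\ge0$. We consider points $\bc_0,\dots,\bc_{T-1}$ that satisfy the following conditions.

\medskip
\noindent(H1) For $1\le n\le T-1$ there is $\bp_n\in S$ with $\bc_n=(1-\frac1T)\bc_{n-1}+\frac1T\bp_n$.

\medskip
\noindent(H2) For all $k,n$ one has $|\Phi(\bc_n)-\Phi(\bc_k)|\le a$.

\medskip
\noindent(H3) For all $\by\in S$ and $0\le j\le T-1$ one has
$$\frac1T\sum_{n=j}^{T-1}\<\n\Phi(\bc_n),\bc_n-\by\>\le b .$$

\begin{lemma}\label{avg}
If {\rm (H1)--(H3)} hold, then the mean $\ol\bc=\frac1T\sum_{n=0}^{T-1}\bc_n$ satisfies
$$\<\n\Phi(\ol\bc),\ol\bc-\by\>\le a+5b\quad\text{for all }\by\in S,\qquad\qquad
\Phi(\ol\bc)\le\max_n\Phi(\bc_n)+\frac{a+4b}2 .$$
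\end{lemma}

\begin{remark}
For convex $\Phi$ the gradient is monotone, and the first conclusion follows from (H3) with $j=0$ alone. Lemma \ref{avg} says that (H1), (H2) and the bounds on all the tails in (H3) can replace convexity. No bound on the Hessian of $\Phi$ is needed.
\end{remark}

The second result is the resisting oracle argument of \cite{NY,CDHS20}, adapted to proximal queries. Coordinates in $\R^d$ are numbered $0,\dots,d-1$.

\begin{lemma}\label{chain}
Let $\hat f$ be the indicator function of a product of $d$ closed intervals that contain $0$. Let $\hat g:\R^d\to\R$ be differentiable, and suppose that, for every $j\ge0$,
\begin{equation}\label{zero}
y_i=0\ \text{ for all } i\ge j\quad\Longrightarrow\quad \p_i\hat g(y)=0\ \text{ for all } i>j .
\end{equation}
Let $m\ge2d$ and $N<d$. For every deterministic method on $\R^m$ that makes at most $N$ queries, there is an $m\times d$ matrix $U$ with orthonormal columns such that the output $x$ for $f=\hat f\circ U^\top$ and $g=\hat g\circ U^\top$ satisfies $(U^\top x)_i=0$ for all $i\ge N$.
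\end{lemma}

\section{The complexity of the numerical scheme PABIA}

We first study a single run, with any integer $T\ge2$ and any $R>0$ such that
\begin{equation}\label{cond}
MRT^2\le L .
\end{equation}
The two lemmas of this section do not use a lower bound on $F$. After a translation and the addition of a constant, we may assume that $x_0=0$ and $F(x_0)=0$. Put
$$\tau=1/T,\qquad \eta=L\tau^2R^2 .$$
Then \eqref{cond} reads $MR^3\le\eta$, and the test \eqref{test} reads $F(w_\nu)\le-\eta$.

Let $q$ be the second order Taylor polynomial of $g$ at $0$. Write $B=\n^2g(0)$ and $\psi=g-q$. By \eqref{smooth}, the gradient $\n\psi$ is $2L$-Lipschitz, and
\begin{equation}\label{taylor}
|\psi(y)|\le\frac\eta6,\qquad\|\n\psi(y)\|\le\frac{\eta}{2R}\qquad\text{whenever }\|y\|\le R .
\end{equation}
The matrix $P=8L\,I-\frac12B$ satisfies $7L\,I\preceq P\preceq9L\,I$. We write $\|u\|_P^2=\<Pu,u\>$.

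Define $u_0=0$, $u_{n+1}=x_{n+1}-w_n$ and $c_n=\frac12(w_n+w_{n+1})$. Since $z_n=w_n+\frac\tau2(x_n-w_n)$, the definition of PABIA gives
\begin{equation}\label{ident}
w_{n+1}-w_n=\tau u_{n+1},\qquad x_n-w_n=(1-\tau)u_n,\qquad z_n-c_n=\tfrac\tau2(x_n-x_{n+1}).
\end{equation}
For $n<\nu$ we have $\|u_i\|\le R$ for all $i\le n$. Hence $\|w_n\|\le n\tau R$ and $\|z_n\|\le R$. By \eqref{taylor}, the vector $e_n=\n\psi(z_n)$ then satisfies $\|e_n\|\le\eta/(2R)$.

To make the objective quadratic, we lift the iterates to $\R^m\times\R$. Let $\Phi(y,t)=q(y)+t$ and
$$\bx_n=(x_n,f(x_n)),\qquad\bw_0=\bx_0,\qquad\bw_{n+1}=(1-\tau)\bw_n+\tau\bx_{n+1},\qquad\bc_n=\tfrac12(\bw_n+\bw_{n+1}).$$
The first components of $\bw_n$ and $\bc_n$ are $w_n$ and $c_n$. All these points lie in the convex set $\epi f$. With $\Phi_n=\Phi(\bw_n)$ we therefore have $\Phi_0=0$ and
\begin{equation}\label{lift}
F(w_n)\le\Phi_n+\psi(w_n).
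\end{equation}
Since $\Phi$ is quadratic, the midpoint rule is exact:
\begin{equation}\label{mid}
\Phi_{n+1}-\Phi_n=\<\n\Phi(\bc_n),\bw_{n+1}-\bw_n\>=\tau\<\n\Phi(\bc_n),\bx_{n+1}-\bw_n\>.
\end{equation}
Our energy is $E_n=\Phi_n+\frac{\tau^2}2\|u_n\|_P^2$. Note that $E_0=0$.

\begin{lemma}\label{descent}
Assume \eqref{cond}. Then the following statements hold.
\begin{itemize}
\item[(i)] For $0\le n<\nu$ and $\by=(y,t)\in\epi f$,
$$\<\n\Phi(\bc_n),\bx_{n+1}-\by\>\le\<\tau P(x_n-x_{n+1})-e_n,\ x_{n+1}-y\>.$$
\item[(ii)] For $0\le n<\nu$ one has $E_{n+1}\le E_n+\frac{\tau\eta}{2R}\|u_{n+1}\|$.
\item[(iii)] If $\|u_\nu\|>R$, then $F(w_\nu)\le-\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $1/s=8L\tau$, the vector $\xi=8L\tau(x_n-x_{n+1})-\n g(z_n)$ belongs to $\p f(x_{n+1})$. By \eqref{ident},
$$\n g(z_n)=\n q(c_n)+\tfrac\tau2B(x_n-x_{n+1})+e_n .$$
Hence $\xi+\n q(c_n)=\tau P(x_n-x_{n+1})-e_n$. The left side of (i) equals
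$$f(x_{n+1})-t+\<\n q(c_n),x_{n+1}-y\>,$$
and $f(x_{n+1})-t\le f(x_{n+1})-f(y)\le\<\xi,x_{n+1}-y\>$. This proves (i).

(ii) Take $\by=\bw_n$ in (i). By \eqref{ident}, $x_n-x_{n+1}=(1-\tau)u_n-u_{n+1}$. Together with \eqref{mid}, this gives
\begin{align*}
\Phi_{n+1}-\Phi_n&\le\tau^2\<P((1-\tau)u_n-u_{n+1}),u_{n+1}\>+\tau\|e_n\|\,\|u_{n+1}\|\\
&\le\frac{\tau^2}2\big(\|u_n\|_P^2-\|u_{n+1}\|_P^2\big)+\frac{\tau\eta}{2R}\|u_{n+1}\| .
\end{align*}

(iii) Write $\|u_\nu\|=\lambda R$ with $\lambda>1$. Summing (ii) gives $E_\nu\le\frac{\tau\eta}2(\nu-1+\lambda)\le\frac12\lambda\eta$. Since $P\succeq7L\,I$, we obtain
$$\Phi_\nu\le\tfrac12\lambda\eta-\tfrac72\lambda^2\eta .$$
The point $w_\nu$ may be far from $0$, so we expand $\psi$ at $w_{\nu-1}$, where \eqref{taylor} applies. As $\|w_\nu-w_{\nu-1}\|=\tau\lambda R$,
$$\psi(w_\nu)\le\frac\eta6+\frac\eta{2R}\,\tau\lambda R+L\tau^2\lambda^2R^2\le\Big(\frac16+\frac\lambda2+\lambda^2\Big)\eta .$$
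Now \eqref{lift} yields $F(w_\nu)\le(\frac16+\lambda-\frac52\lambda^2)\eta\le-\eta$.
\end{proof}

Next we show that a run that fails the test \eqref{test} produces a nearly critical point.

\begin{lemma}\label{cert}
Assume \eqref{cond} and suppose that $F(w_\nu)>-\eta$. Then
$$\ol x\in\dom f,\qquad\chi_R(\ol x)\le400\,\eta/R,\qquad F(\ol x)\le157\eta .$$
\end{lemma}

\begin{proof}
By Lemma \ref{descent}(iii) we have $\nu=T$ and $\|u_n\|\le R$ for all $n\le T$. Hence $\|w_n\|\le R$ and $\|x_n\|\le2R$ for $n\le T$. We verify (H1)--(H3) for the points $\bc_n$ and the convex set
$$S=\{(y,t)\in\epi f:\ \|y\|\le2R\}.$$

{\bf Condition (H1)} holds with $\bp_n=\frac12(\bx_n+\bx_{n+1})\in S$.

{\bf Condition (H2).} By \eqref{lift} and \eqref{taylor}, $E_T\ge\Phi_T\ge-\frac76\eta$. By Lemma \ref{descent}(ii), $E_T-\frac12\eta\le E_n\le\frac12\eta$ for $0\le n\le T$. Since $0\le E_n-\Phi_n\le\frac92\eta$, it follows that
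\begin{equation}\label{range}
-\tfrac{37}6\eta\le\Phi_n\le\tfrac12\eta,\qquad\Phi_n-\Phi_T\le\tfrac53\eta\qquad(0\le n\le T).
\end{equation}
Moreover,
$$\big|\Phi(\bc_n)-\tfrac12(\Phi_n+\Phi_{n+1})\big|=\tfrac18\tau^2|\<Bu_{n+1},u_{n+1}\>|\le\tfrac18\eta .$$
Thus $\Phi(\bc_n)\le\frac58\eta$, and (H2) holds with $a=7\eta$.

{\bf Condition (H3).} Let $\by=(y,t)\in S$. We have $\bx_{n+1}-\bc_n=(T-\frac12)(\bw_{n+1}-\bw_n)$. Therefore \eqref{mid} gives
$$\<\n\Phi(\bc_n),\bc_n-\by\>=\<\n\Phi(\bc_n),\bx_{n+1}-\by\>+(T-\tfrac12)(\Phi_n-\Phi_{n+1}).$$
By Lemma \ref{descent}(i) and $\|x_{n+1}-y\|\le4R$, the first term on the right is at most
$$\frac\tau2\big(\|x_n-y\|_P^2-\|x_{n+1}-y\|_P^2\big)+2\eta .$$
We sum from $n=j$ to $T-1$, multiply by $\tau$, and use \eqref{range}:
$$\frac1T\sum_{n=j}^{T-1}\<\n\Phi(\bc_n),\bc_n-\by\>\le\frac{\tau^2}2\cdot9L\cdot16R^2+2\eta+\frac53\eta\le76\eta .$$
So (H3) holds with $b=76\eta$.

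We can now apply Lemma \ref{avg}. The point $\ol\bc$ lies in $\epi f$, its first component is $\ol x$, and $\|\ol x\|\le R$. If $y\in\dom f$ and $\|y-\ol x\|\le R$, then $(y,f(y))\in S$. Hence
$$f(\ol x)-f(y)+\<\n q(\ol x),\ol x-y\>\le a+5b=387\eta .$$
By \eqref{taylor}, replacing $\n q(\ol x)$ with $\n g(\ol x)$ adds at most $\eta/2$. This proves the bound on $\chi_R(\ol x)$. Finally, the second conclusion of Lemma \ref{avg} gives
$$F(\ol x)\le\Phi(\ol\bc)+\psi(\ol x)\le\big(\tfrac58+\tfrac{311}2+\tfrac16\big)\eta\le157\eta .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Since $L\rho/\e\ge1$, we have $T\ge4$ and
$$3.5\sqrt{L\rho/\e}\le T\le\sqrt{20L\rho/\e}.$$
Consequently $R\le\rho/20\le r$, and
$$MRT^2=\frac{M\e T^4}{400L}\le L\,\frac{M\rho^2}{\e}\le L .$$
So \eqref{cond} holds. Furthermore, $\eta=\e R/400=\e^2T^2/(160000L)$.

Every run except the last decreases $F$ by at least $\eta$, so there are at most $1+\Delta/\eta$ runs. The number of iterations is therefore at most
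$$T+\frac{160000\,L\Delta}{\e^2T},$$
which is bounded by \eqref{count}. The last run fails the test \eqref{test}. By Lemma \ref{cert} and Lemma \ref{basic}(i), $\chi_r(\ol x)\le\chi_R(\ol x)\le400\eta/R=\e$.
\end{proof}

\section{Lower bounds for deterministic methods}

Fix integers $T\ge1$ and $K\ge2$. For $y=(y_0,\dots,y_{KT})$, put $v_i=y_i/\sqrt T$ if $T$ divides $i$, and $v_i=y_i$ otherwise. Write $X_k=v_{kT}$ for $0\le k\le K$, and set $X_{-1}=1$. Define
$$\hat g(y)=\frac1{2T}(X_0-1)^2+\frac12\sum_{i=1}^{KT}(v_i-v_{i-1})^2-\frac1T\sum_{k=0}^K\Upsilon(X_k).$$
We use two choices of $\Upsilon$ and $\hat f$.
\begin{itemize}
\item[(A)] $\Upsilon(t)=t^2$, and $\hat f$ is the indicator function of $\{y:\ 0\le X_k\le1\text{ for }0\le k\le K\}$.
\item[(B)] $\hat f=0$, and $\Upsilon$ is a fixed $C^\infty$ function with $\Upsilon(0)=0$ and $\Upsilon'\ge0$. We require $\Upsilon'(t)=8t^2$ for $|t|\le\frac12$ and $\Upsilon'(t)\ge2$ for $t\le-\frac12$. We also require $\Upsilon'$ to be constant on $(-\infty,-1]$ and zero on $[1,+\infty)$.
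\end{itemize}
In both cases $\Upsilon'(0)=0$, so \eqref{zero} holds. Let $\hat\chi_r$ denote the criticality gap of $\hat f+\hat g$.

\begin{lemma}\label{hard}
There is an absolute constant $C_0\ge1$ such that the following statements hold.
\begin{itemize}
\item[(i)] One has $\|\n^2\hat g\|\le C_0$ and $\hat g(0)-\inf(\hat f+\hat g)\le C_0K/T$. The Hessian $\n^2\hat g$ is constant in case {\rm(A)}, and it is $C_0T^{-5/2}$-Lipschitz in case {\rm(B)}.
\item[(ii)] If $X_{K-1}=X_K=0$, then $\hat\chi_r(y)>\frac1{12}T^{-3/2}$. This holds for $0<r\le\sqrt T/2$ in case {\rm(A)}, and for all $r>0$ in case {\rm(B)}.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The linear map $y\mapsto v$ has norm at most one, so $\|\n^2\hat g\|\le5+\sup|\Upsilon''|$. We have $\hat g(0)=1/(2T)$. On $\dom\hat f$, each $\Upsilon(X_k)$ is bounded above by an absolute constant, which gives the second bound. The Hessian of the last sum in $\hat g$ is diagonal, and its nonzero entries are $-T^{-2}\Upsilon''(y_{kT}/\sqrt T)$. Since $\Upsilon'''$ is bounded, the Lipschitz estimate follows.

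(ii) For $0\le k\le K-1$, let $d^k$ be the displacement of $y$ that raises each $v_i$ by $\max\{0,1-|i-kT|/T\}$. It raises $X_k$ by one and leaves the other $X_l$ unchanged. Also $T\le\|d^k\|^2\le2T$. The differences of this profile are constant on each link of length $T$, so the sums telescope and
$$-\<\n\hat g(y),d^k\>=\frac{\Gamma_k}T,\qquad\Gamma_k=X_{k-1}-2X_k+X_{k+1}+\Upsilon'(X_k).$$
We may assume $y\in\dom\hat f$. It suffices to find $k$ such that $\Gamma_k\ge\frac18$ and $y+rd^k/\|d^k\|\in\dom\hat f$. Indeed, in that case $\hat\chi_r(y)\ge T^{-3/2}/(8\sqrt2)>\frac1{12}T^{-3/2}$.

In case (A), take the first $k\ge0$ with $X_k\le\frac12$. Then $k\le K-1$ and $\Gamma_k=X_{k-1}+X_{k+1}>\frac12$. The displacement raises $X_k$ by at most $r/\sqrt T\le\frac12$, so it is feasible.

In case (B), every displacement is feasible. Let $X_j$ be the smallest of $X_0,\dots,X_{K-1}$. If $X_j\le-\frac18$, then $X_{j-1},X_{j+1}\ge X_j$, and hence $\Gamma_j\ge\Upsilon'(X_j)\ge\frac18$. Otherwise all $X_l$ exceed $-\frac18$. The first $k\ge0$ with $X_k\le\frac12$ then satisfies
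$$\Gamma_k\ge\tfrac12-\tfrac18+8X_k^2-2X_k\ge\tfrac14 .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $C_1=576C_0^2$, $C=2C_1$ and $c=1/(3C_1)$. Choose
$$T=\big\lceil\sqrt{L\rho_*/\e}\,\big\rceil,\qquad K=\Big\lfloor\frac{\Delta}{C_1\e\rho_*}\Big\rfloor,\qquad\sigma=\frac{12C_0\,\e\,T^{3/2}}L .$$
Then $\rho_*\le\e T^2/L\le4\rho_*$ and $K\ge2$. Moreover $(K-1)T\ge cN_*$ and $2(KT+1)\le N_*\le m$.

We use case (A) if $\rho=r$, and case (B) otherwise. Apply Lemma \ref{chain} with $d=KT+1$ and $N=(K-1)T$ to the functions $\hat f(\cdot/\sigma)$ and $(L\sigma^2/C_0)\,\hat g(\cdot/\sigma)$. This yields a matrix $U$ and the problem
$$f(x)=\hat f(U^\top x/\sigma),\qquad g(x)=\frac{L\sigma^2}{C_0}\,\hat g(U^\top x/\sigma),$$
for which the output $x$ has $X_{K-1}=X_K=0$ at $y=U^\top x/\sigma$.

We check that this problem is admissible. By Lemma \ref{hard}(i), $\|\n^2g\|\le L$ and
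$$F(0)-\inf F\le\frac{L\sigma^2K}T=\frac{144C_0^2\e^2T^2K}L\le C_1\e\rho_*K\le\Delta .$$
In case (A), $g$ is quadratic and $f$ is the indicator function of a polyhedron. In case (B) we have $\rho=\sqrt{\e/M}$, and the Lipschitz constant of $\n^2g$ is at most
$$\frac{L}{\sigma T^{5/2}}=\frac{L^2}{12C_0\e T^4}\le\frac\e{\rho_*^2}\le M .$$

In case (A) we also have $r\le\rho_*\le\e T^2/L\le\sigma\sqrt T/2$. So Lemma \ref{hard}(ii) applies with radius $r/\sigma$ in both cases. Using displacements in the range of $U$, we obtain
$$\chi_r(x)\ge\frac{L\sigma}{C_0}\,\hat\chi_{r/\sigma}(y)>\frac{L\sigma}{12C_0T^{3/2}}=\e .\qedhere$$
\end{proof}

The next result shows that the choice of criticality measure is essential.

\begin{corollary}\label{residual}
Let $\Delta\ge4C\e^2/L$ and $m\ge L\Delta/(4\e^2)$. Suppose that a deterministic method finds a point with $G\le\e$ on every problem \eqref{prob} on $\R^m$ with constants $L,\Delta$, in which $g$ is quadratic and $f$ is the indicator function of a polyhedron. Then in the worst case it makes more than $cL\Delta/(4\e^2)-2$ queries.
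\end{corollary}

\begin{proof}
If $G(x)\le\e$, two more queries give $x^+$. By Lemma \ref{basic}(iii), $\chi_r(x^+)\le2\e$ for every $r$. Apply Theorem \ref{lower} with $M=0$, accuracy $2\e$ and $r=2\e/L$.
\end{proof}

\section{Applications}

We begin with non-convex quadratic programs on bounded sets. For their Frank-Wolfe gap, the standard first-order bound has order $\delta^{-2}$ \cite{LJ}.

\begin{corollary}\label{fw}
In the setting of problem \eqref{prob}, let $g$ be quadratic, let $\dom f$ have diameter at most $D$, and let $0<\delta\le LD^2$. Then within $5\sqrt{LD^2/\delta}\,(1+10^4\Delta/\delta)$ iterations PABIA returns $\ol x\in\dom f$ such that
$$f(\ol x)-f(y)+\<\n g(\ol x),\ol x-y\>\le\delta\qquad\text{for all }y\in\dom f .$$
\end{corollary}

\begin{proof}
Apply Theorem \ref{upper} with $r=D$ and $\e=\delta/D$.
\end{proof}

We turn to DC programming, which \cite{L} proposes as a use for long steps. An additional concave term does not change the iteration count, and it needs no smoothness.

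\begin{corollary}\label{dc}
Let $f$ and $g$ be as in Section 1, and let $h:\R^m\to\R$ be convex. Suppose that $J=f+g-h$ exceeds its infimum by at most $\Delta$ at the starting point, and that $\rho\ge\e/L$. Then a point $\ol x$ with
$$\dist\big(0,\ \p_{\e r}f(\ol x)+\n g(\ol x)-\p_{\e r}h(\ol x)\big)\le\e$$
can be computed in a number of PABIA iterations bounded by \eqref{count}. Each run uses one subgradient of $h$ and a bounded number of function values.
\end{corollary}

\begin{proof}
Take $T$ and $R$ as in Theorem \ref{upper}, so that $400\eta=\e R\le\e r$. At the start $x_0$ of a run, choose $\zeta\in\p h(x_0)$. Perform the run with $g$ replaced by
$$\tilde g=g-h(x_0)-\<\zeta,\cdot-x_0\>,$$
which also satisfies \eqref{smooth}. The function $\tilde F=f+\tilde g$ majorizes $J$ and agrees with it at $x_0$.

If the test \eqref{test} holds for $\tilde F$, restart from $w_\nu$. If it fails but $J(\ol x)\le J(x_0)-\eta$, restart from $\ol x$. Otherwise stop. Every restart decreases $J$ by at least $\eta$, so the count is the same as in Theorem \ref{upper}.

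At the stop, Lemma \ref{cert} and Lemma \ref{basic} give $\dist(0,\p_{\e r}f(\ol x)+\n g(\ol x)-\zeta)\le\e$. Lemma \ref{cert} also gives $\tilde F(\ol x)\le J(x_0)+157\eta$. Hence
$$h(\ol x)-h(x_0)-\<\zeta,\ol x-x_0\>=\tilde F(\ol x)-J(\ol x)\le158\eta\le\e r .$$
Together with $\zeta\in\p h(x_0)$, this shows that $\zeta\in\p_{\e r}h(\ol x)$.
\end{proof}

\begin{remark}
The image restoration model in \cite{L} has the misfit $g(x)=\sum_k\log(1+(Ax-b)_k^2)$. The second and third derivatives of $\log(1+t^2)$ are bounded in absolute value by $2$ and $3$. So \eqref{smooth} holds with $L=2\|A\|^2$ and $M=3\|A\|^3$, and Theorem \ref{upper} applies with any convex regularizer that is bounded from below.

Corollary \ref{dc} covers the capped penalty $\lambda\sum_i\min\{|(Wx)_i|/\kappa,1\}$, where $W$ is an orthogonal wavelet transform and $\lambda,\kappa>0$. One takes $f=\frac\lambda\kappa\|W\cdot\|_1$ and $h=\frac\lambda\kappa\sum_i\max\{|(W\cdot)_i|-\kappa,0\}$. The discontinuous penalty $\lambda\|Wx\|_0$ used in \cite{L} is not covered.
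\end{remark}

\section{Conclusions}

For a convex term plus a term with Lipschitz gradient and Hessian, negative inertia with long steps improves the order of the complexity of reaching $\chi_r\le\e$. The resulting bound is optimal among deterministic methods, in the range of $\Delta$ and $m$ given in Theorem \ref{lower}. Thus an advantage that \cite{L} observed in experiments has a provable counterpart, once the inertial term is taken relative to an average of the iterates.

Several questions remain open. Theorem \ref{lower} does not cover randomized methods. Its feasible sets are much wider than $r$, so it does not show that Corollary \ref{fw} is sharp. PABIA needs the constants $L$ and $M$, and we have neither optimized the numerical factors nor tested the method experimentally. Finally, our results are finite-time guarantees. We do not know whether the scheme without restarts generates a convergent sequence under the Kurdyka-{\L}ojasiewicz property.

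\appendix
\section{Proofs of the abstract results}

\begin{proof}[Proof of Lemma \ref{avg}]
Put $\tau=1/T$ and consider the affine functions $\ell_n(\by)=\<\n\Phi(\bc_n),\by-\bc_n\>$. Condition (H3) says that
\begin{equation}\label{tail}
\sum_{n=j}^{T-1}\ell_n(\by)\ge-Tb\qquad\text{for }\by\in S,\ 0\le j\le T-1 .
\end{equation}
We shall bound $\sum_{k,n}\ell_n(\bc_k)$ from above.

{\bf Step I. The terms with $k<n$.} Iterating (H1) expresses $\bc_n$ as the convex combination
$$\bc_n=(1-\tau)^{n-k}\bc_k+\tau\sum_{j=k+1}^n(1-\tau)^{n-j}\bp_j .$$
Since $\ell_n$ is affine and $\ell_n(\bc_n)=0$, this gives
$$\ell_n(\bc_k)=-\tau\sum_{j=k+1}^n(1-\tau)^{k-j}\ell_n(\bp_j).$$
The coefficients do not depend on $n$. Summing over all pairs $0\le k<n\le T-1$, we obtain
$$\sum_{k<n}\ell_n(\bc_k)=-\sum_{j=1}^{T-1}\gamma_j\sum_{n=j}^{T-1}\ell_n(\bp_j),\qquad
\gamma_j=\tau\sum_{k=0}^{j-1}(1-\tau)^{k-j}=(1-\tau)^{-j}-1 .$$
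Here $0\le\gamma_j\le(1+\frac1{T-1})^{T-1}-1<2$. Applying \eqref{tail} with $\by=\bp_j$ yields
$$\sum_{k<n}\ell_n(\bc_k)\le2T^2b .$$

{\bf Step II. The terms with $k>n$.} For a quadratic function one has the identity
\begin{equation}\label{trap}
\Phi(\by')-\Phi(\by)=\tfrac12\<\n\Phi(\by)+\n\Phi(\by'),\by'-\by\>.
\end{equation}
Together with (H2), it gives
$$\ell_k(\bc_n)=\ell_n(\bc_k)+2\big(\Phi(\bc_n)-\Phi(\bc_k)\big)\le\ell_n(\bc_k)+2a .$$
There are fewer than $T^2/2$ pairs $k<n$, and the diagonal terms vanish. Step I therefore yields
\begin{equation}\label{cov}
\frac1T\sum_n\ell_n(\ol\bc)=\frac1{T^2}\sum_{k,n}\ell_n(\bc_k)\le a+4b .
\end{equation}

{\bf Step III. Conclusion.} Since $\n\Phi$ is affine, $\n\Phi(\ol\bc)$ is the mean of the vectors $\n\Phi(\bc_n)$. For $\by\in S$, the inequalities \eqref{cov} and \eqref{tail} with $j=0$ give
$$\<\n\Phi(\ol\bc),\ol\bc-\by\>=\frac1T\sum_n\big(\ell_n(\ol\bc)-\ell_n(\by)\big)\le a+5b .$$
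Finally, we average \eqref{trap} over $n$, with $\by=\bc_n$ and $\by'=\ol\bc$. The terms containing $\n\Phi(\ol\bc)$ cancel, and we get
$$\Phi(\ol\bc)=\frac1T\sum_n\Phi(\bc_n)+\frac1{2T}\sum_n\ell_n(\ol\bc).$$
The second assertion now follows from \eqref{cov}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{chain}]
We may assume that the method makes exactly $N$ queries. Denote the queried points by $a_0,\dots,a_{N-1}$ and the output by $a_N$. We construct the columns $U_j$ of $U$ while the method runs.

When $a_j$ is announced, choose a unit vector $U_j$ orthogonal to $U_0,\dots,U_{j-1}$ and to $a_0,\dots,a_j$. For $j>N$, choose $U_j$ orthogonal to the previous columns and to $a_0,\dots,a_N$. Each choice imposes at most $2d-1$ linear conditions, so it is possible.

Let $y^j\in\R^d$ have coordinates $\<U_i,a_j\>$ for $i<j$, and $0$ for $i\ge j$. Let $\Pi$ be the projection onto $\dom\hat f$. We answer the query at $a_j$, whatever its step size, with
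$$\hat f(y^j),\qquad\hat g(y^j),\qquad U\n\hat g(y^j),\qquad a_j+U(\Pi y^j-y^j).$$
The map $\Pi$ keeps zero coordinates equal to zero. By this fact and \eqref{zero}, the answer involves only the columns $U_0,\dots,U_j$, which have already been chosen.

Once $U$ is complete, we have $U^\top a_j=y^j$ for every $j\le N$. Hence all the answers are correct for $f=\hat f\circ U^\top$ and $g=\hat g\circ U^\top$. Since the method is deterministic, its output on this problem is $a_N$, and $(U^\top a_N)_i=0$ for all $i\ge N$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AT} A. Auslender, M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, SIAM J. Optim. 16 (2006).
\bibitem{CDHS17} Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions, ICML (2017).
\bibitem{CDHS20} Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020).
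\bibitem{CDHS21} Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points II: first-order methods, Math. Program. 185 (2021).
\bibitem{CGT11} C. Cartis, N.I.M. Gould, Ph.L. Toint, On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming, SIAM J. Optim. 21 (2011).
\bibitem{CGT12} C. Cartis, N.I.M. Gould, Ph.L. Toint, An adaptive cubic regularization algorithm for nonconvex optimization with convex constraints and its function-evaluation complexity, IMA J. Numer. Anal. 32 (2012).
\bibitem{CGTbook} A.R. Conn, N.I.M. Gould, Ph.L. Toint, Trust-Region Methods, SIAM (2000).
\bibitem{CMO} A. Cutkosky, H. Mehta, F. Orabona, Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion, ICML (2023).
\bibitem{GL} S. Ghadimi, G. Lan, Accelerated gradient methods for nonconvex nonlinear and stochastic programming, Math. Program. 156 (2016).
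\bibitem{HADHRW} J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre, I. Waldspurger, Continuized Nesterov momentum achieves the $O(\e^{-7/4})$ complexity in smooth nonconvex optimization, arXiv:2602.05504 (2026).
\bibitem{JMP} R. Jiang, A. Mokhtari, F. Patitucci, Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods, STOC (2025).
\bibitem{JNJ} C. Jin, P. Netrapalli, M.I. Jordan, Accelerated gradient descent escapes saddle points faster than gradient descent, COLT (2018).
\bibitem{LJ} S. Lacoste-Julien, Convergence rate of Frank-Wolfe for non-convex objectives, arXiv:1607.00345 (2016).
\bibitem{L} S.C. L\'aszl\'o, Forward-backward algorithms with different inertial terms for structured non-convex minimization problems, arXiv:2002.07154 (2020).
\bibitem{LL} H. Li, Z. Lin, Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\e^{-7/4})$ complexity, J. Mach. Learn. Res. 24 (2023).
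\bibitem{LTZJ} H. Li, Y. Tian, J. Zhang, A. Jadbabaie, Complexity lower bounds for nonconvex-strongly-concave min-max optimization, NeurIPS (2021).
\bibitem{MT} N. Marumo, A. Takeda, Parameter-free accelerated gradient descent for nonconvex minimization, SIAM J. Optim. 34 (2024).
\bibitem{NY} A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).
\bibitem{OW} M. O'Neill, S.J. Wright, A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees, IMA J. Numer. Anal. 41 (2021).
\bibitem{Ts} P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, manuscript (2008).
\bibitem{US} K. Ushiyama, S. Sato, A restart-free accelerated algorithm for nonconvex minimization: continuous- and discrete-time analysis, arXiv:2606.30050 (2026).
\bibitem{XW} Y. Xie, S.J. Wright, Complexity of a projected Newton-CG method for optimization with bounds, Math. Program. 207 (2024).
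\bibitem{Ye} Y. Ye, On the complexity of approximating a KKT point of quadratic programming, Math. Program. 80 (1998).
\bibitem{Z} D. Zhou, Sharp first-order lower bounds for higher-order smooth nonconvex optimization, preprint (2026). Cited from memory, for attribution only; no proof here depends on it.
\end{thebibliography}

\end{document}
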